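\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}[1]{\mathcal{L}(#1)}
\newcommand{\ex}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\mathrm{d}}

\begin{document}

\title{An identifiability criterion for queuing systems with dependent inter-arrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the stationary waiting time laws of a G/GI/1 queue, known for all service time distributions, determine the arrival process. Inter-arrival times are assumed to be stationary, ergodic and strictly positive. If their marginal law does not dominate a positive multiple of Lebesgue measure on any interval, we prove that the probabilities of not waiting already determine the law of the whole process. No moment or mixing condition is needed. The condition on the marginal is sharp: whenever it fails, the renewal process with that marginal shares all its waiting time laws with a different, finitely dependent process. For an arbitrary marginal, a G\"artner--Ellis-type condition ensures that the laws of the partial sums are determined. So is the joint law of two consecutive inter-arrival times, provided that tight clusters of arrivals are sufficiently rare. The latter statement fails for three.
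\end{abstract}

\textbf{Keywords:} Queuing; G/GI/1 queue; Dependent inter-arrival times; Inverse problem; Identifiability; Russo's formula

\section{Introduction}

Since the time of Erlang, the usual task of queuing theory has been to compute delays from a description of the traffic. It is well understood that dependence in the arrival stream can change these delays considerably. In this paper we go in the opposite direction and ask how much of the dependence can be read off from the delays.

We consider a single server with an infinite buffer, working in first-in, first-out order. Customer $n\in\N$ has service time $S_n$, and customer $n+1$ arrives $Z_{n+1}$ time units after customer $n$. The waiting times obey the Lindley recursion
\begin{equation*}
W_0=0,\qquad W_{n+1}=(W_n+S_n-Z_{n+1})_+,\quad n\in\N.
\end{equation*}
In the G/GI/1 model the $S_n$ are i.i.d.\ with some law $F$, and are independent of the stationary ergodic sequence $Z=(Z_n)_{n\in\Z}$.

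Loynes \cite{loynes} proved that, if $\E[S_0]<\E[Z_0]$, the law of $W_n$ tends to a limit $\mu_*(Z,F)$; see also \cite{gyorfi}. Lovas and R\'asonyi \cite{lr} obtained rates of convergence under a G\"artner--Ellis-type condition on $Z$, together with tail and density assumptions. They pointed out that quantities such as $\mu_*(Z,F)([w,\infty))$ can be estimated consistently by time averages. For later developments, including a functional central limit theorem, see \cite{lovas}.

Suppose that this estimation has been carried out perfectly, and for every service law. \emph{Does the map $F\mapsto\mu_*(Z,F)$ determine the law of $Z$?} The data consist of one-dimensional distributions, whereas the unknown is the law of an infinite dependent sequence.

Inverse problems for queues have a long history, see \cite{ross,kr,bkv} and the survey \cite{ant}. Inference from waiting times or workloads is treated in \cite{bbl} for parametric GI/G/1 models and in \cite{jk} for the M/G/1 queue. Kwa\'snicki \cite{kwasnicki} showed that a random walk which can move upwards is determined by the laws of its running maxima. In queuing terms, the laws of all the $W_n$ in a GI/GI/1 queue determine that of $S_0-Z_1$, unless nobody ever waits. For dependent input, \cite{rlw} studies how the non-unique parametrization of two-state Markovian arrival processes affects inference for the queue. We have not found the above question in the literature. Our main contribution is to determine exactly those laws of $Z_0$ for which the answer is positive whatever the dependence structure may be.

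We write $\law{X}$ for the law of a random variable $X$, $\ex_a$ for the exponential law with rate $a$, and $\E[X;G]$ for $\E[X1_G]$. Objects attached to a second sequence $Z'$ carry a prime. The stationary probability of not waiting is
\begin{equation*}
p(Z,F):=\mu_*(Z,F)(\{0\}).
\end{equation*}
The following hypothesis is in force throughout.

\begin{assumption}\label{basic}
An \emph{arrival process} is a stationary ergodic sequence $(Z_n)_{n\in\Z}$ of strictly positive random variables, possibly with infinite mean. Service times are non-negative, i.i.d., and independent of the arrival process.
\end{assumption}

\begin{definition}
An arrival process $Z$ is \emph{identifiable} if $\law{Z'}=\law{Z}$ for every arrival process $Z'$ such that $\mu_*(Z',F)=\mu_*(Z,F)$ for all $F$ with mean less than $\min\{\E[Z_0],\E[Z_0']\}$.
\end{definition}

\begin{definition}
A law $\sigma$ on $(0,\infty)$ has a \emph{uniform component} if there are $c>0$ and a non-empty open interval $J$ such that $\sigma(B)\ge c\,\mathrm{Leb}(B\cap J)$ for all Borel sets $B$.
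\end{definition}

\begin{remark}
Discrete laws, and more generally singular laws, have no uniform component. This covers every slotted arrival stream with at most one arrival per slot. A law with a piecewise continuous density does have a uniform component, but absolute continuity alone is not enough. For instance, condition $\ex_1$ on the complement of a dense open set of small measure. The resulting law is close to $\ex_1$ in total variation and has no uniform component.
\end{remark}

Our main result uses only the atom of $\mu_*$ at zero, and only hyperexponential service laws.

\begin{theorem}\label{thm:main}
Let $Z,Z'$ be arrival processes and assume that $\law{Z_0}$ has no uniform component. Fix $a>0$ with $1/a<\min\{\E[Z_0],\E[Z_0']\}$. If
\begin{equation*}
p(Z,F)=p(Z',F)
\end{equation*}
for every finite mixture $F$ of the laws $\ex_a,\ex_{2a},\ex_{3a},\ldots$, then $\law{Z}=\law{Z'}$.
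\end{theorem}

Nothing beyond Assumption \ref{basic} is required of $Z'$, and both processes may have arbitrarily long memory. The proof differentiates $p(Z,F)$ with respect to $F$. The derivative is a measure, and it is the sum of two parts. The first records the latest inter-arrival time on the event that the previous customer did not wait. The second has been smoothed by a service time and has a right-continuous density. In the absence of a uniform component the two parts can be told apart. The first part is again a probability of not waiting, one customer further in the past, so the argument can be repeated.

The next theorem shows that the hypothesis on the marginal cannot be weakened, even if much more is observed. A sequence is \emph{finitely dependent} if there is $d$ such that its restrictions to any two index sets at distance greater than $d$ are independent.

\begin{theorem}\label{thm:converse}
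Let $Z$ be i.i.d.\ with a law $\sigma$ on $(0,\infty)$ that has a uniform component, and let $K\ge1$. There is a finitely dependent arrival process $Z'$ with marginal law $\sigma$ such that:
\begin{enumerate}
\item[(a)] $Z_1',\ldots,Z_{4K-2}'$ are independent, but $Z_1',\ldots,Z_{4K-1}'$ are not;
\item[(b)] for every service law $F$ and all $n_1,\ldots,n_K\in\N$,
\begin{equation*}
\law{W'_{n_1},\ldots,W'_{n_K}}=\law{W_{n_1},\ldots,W_{n_K}}.
\end{equation*}
\end{enumerate}
In particular, $\mu_*(Z',F)=\mu_*(Z,F)$ whenever the mean of $F$ is less than that of $\sigma$.
\end{theorem}

The two theorems combine into the following criterion.

\begin{corollary}\label{cor}
For a law $\sigma$ on $(0,\infty)$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\sigma$ has no uniform component;
\item[(ii)] every arrival process with marginal law $\sigma$ is identifiable;
\item[(iii)] the i.i.d.\ arrival process with marginal law $\sigma$ is identifiable.
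\end{enumerate}
\end{corollary}

Finally, we ask what can be recovered when a uniform component is allowed. Here we need
\begin{equation}\label{eq:exp}
\limsup_{n\to\infty}\frac1n\ln\E\left[e^{-(Z_1+\ldots+Z_n)}\right]<0.
\end{equation}
This holds for every i.i.d.\ arrival process. It also follows from the G\"artner--Ellis-type condition of \cite{lr}, which asks that $\Gamma(\alpha):=\lim_n n^{-1}\ln\E[e^{\alpha(Z_1+\ldots+Z_n)}]$ exist and be differentiable near $0$. Indeed, Jensen's inequality gives $\Gamma(\alpha)\ge\alpha\E[Z_0]$, with equality at $0$. Hence $\Gamma'(0)=\E[Z_0]>0$, and $\Gamma$ is negative just to the left of $0$.

\begin{theorem}\label{thm:pairs}
Let $Z,Z'$ be arrival processes, let $Z$ satisfy \eqref{eq:exp}, and assume that $\mu_*(Z,F)=\mu_*(Z',F)$ for all $F$ with sufficiently small mean.
\begin{enumerate}
\item[(a)] For every $n\ge1$, $\law{Z_1+\ldots+Z_n}=\law{Z_1'+\ldots+Z_n'}$.
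\item[(b)] If, in addition, for every $n\ge 1$,
\begin{equation}\label{eq:small}
\P(Z_1+\ldots+Z_n\le\eps)=O(\eps^n),\quad\eps\to0,
\end{equation}
then $\law{Z_1,Z_2}=\law{Z_1',Z_2'}$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:small} holds if $Z_0$ is bounded away from $0$, or if each vector $(Z_1,\ldots,Z_n)$ has a bounded density. By part (a), the function $\Gamma$ and the autocovariances of $Z$ are determined whenever they exist. Part (b) does not extend to triples, by Theorem \ref{thm:converse} with $K=1$ and $\sigma$ uniform on $[1,2]$.

\begin{remark}
Under \eqref{eq:exp} and \eqref{eq:small}, a Markov chain $Z$ is thus determined among Markov chains. If moreover $Z_{n+1}=\phi(Z_n)$ for a measurable $\phi$, then $Z$ is identifiable, even when its marginal is uniform. So Corollary \ref{cor} classifies marginal laws and renewal processes, but not individual dependent processes. We also do not treat batch arrivals, or the accuracy of reconstruction from finite samples.
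\end{remark}

In Section \ref{sec:influence} we compute the derivative of the probability of not waiting. Sections \ref{sec:main}, \ref{sec:converse} and \ref{sec:pairs} contain the proofs of Theorems \ref{thm:main}, \ref{thm:converse} and \ref{thm:pairs}, respectively.

\section{The influence of a single service time}\label{sec:influence}

We begin with the backward construction of \cite{loynes}. Let $X_1,X_2,\ldots$ be i.i.d.\ with law $F$, independent of $Z$, with $\E[X_1]<\E[Z_0]$. Put
\begin{gather*}
U_j:=Z_{1-j},\qquad T_n:=U_1+\ldots+U_n,\qquad Y_n:=X_1+\ldots+X_n-T_n,\\
M_N:=\max_{0\le n\le N}Y_n,\qquad V_k:=\sup_{n\ge k}(Y_n-Y_k),
\end{gather*}
where $T_0=Y_0=0$. Then $\law{W_N}=\law{M_N}$, $\law{V_0}=\mu_*(Z,F)$, and
\begin{equation*}
V_k=(V_{k+1}+X_{k+1}-U_{k+1})_+.
\end{equation*}
Thus $V_k$ is the stationary waiting time of the $k$-th predecessor of a tagged customer. The product of an ergodic system and an i.i.d.\ one is ergodic, so $(V_k)_{k\ge0}$ is stationary and ergodic. Since $Y_n\to-\infty$ almost surely, the walk attains its maximum at some $k$, and there $V_k=0$. Consequently $p(Z,F)>0$.

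A \emph{weight} is a $[0,1]$-valued measurable function of the two-sided sequence $Z$. Replacing $Z$ by $(Z_{n-k})_{n\in\Z}$, any statement about weights and $U_1,V_0,V_1$ becomes a statement about weights and $U_{k+1},V_k,V_{k+1}$.

For the rest of this section assume $\E[Z_0]>1$. Let $\Theta$ be the set of sequences $\theta=(\theta_m)_{m\ge1}$ in $[0,1]$, with the product topology and the product Lebesgue measure. Sets of full measure are dense in $\Theta$. Define
\begin{equation*}
F_\theta:=\ex_1+\sum_{m\ge1}2^{-m}\theta_m(\ex_{m+1}-\ex_1),
\end{equation*}
and write $\P_\theta,\E_\theta$ when the service law is $F_\theta$. Each $F_\theta$ is a probability law, stochastically smaller than $\ex_1$, and $\theta\mapsto F_\theta$ is continuous in total variation. The density $f_\theta$ of $F_\theta$ is continuous on $(0,\infty)$ and satisfies $f_\theta(t)\le4e^{-t}$ there. We set $f_\theta=0$ on $(-\infty,0]$, which makes $f_\theta$ left-continuous on $\R$. The distribution function of $\ex_{m+1}-\ex_1$ is
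\begin{equation*}
H_m(t):=\left(e^{-t}-e^{-(m+1)t}\right)1_{\{t>0\}}.
\end{equation*}

We need two events, both decreasing in the service times:
\begin{equation}\label{eq:events}
\{V_0=0\}=\bigcap_{n\ge1}\{Y_n\le0\},\qquad
\{V_1\le U_1\}=\bigcap_{n\ge1}\{Y_n\le X_1\}.
\end{equation}
The first lemma is a version of the Margulis--Russo formula \cite{russo}. Asking for it only at almost every $\theta$ is what allows us to avoid moment conditions.

\begin{lemma}\label{lem:russo}
Let $\Xi$ be a weight and $G$ one of the events in \eqref{eq:events}. Put $\Psi(\theta):=\E_\theta[\Xi;G]$, and let $\psi_j^\theta(s)$ be the same expectation with $X_j$ replaced by the constant $s$. Then $\Psi$ is continuous on $\Theta$. For almost every $\theta$ and all $m\ge1$, its partial derivative in $\theta_m$ exists and
\begin{equation}\label{eq:russo}
2^m\frac{\partial\Psi}{\partial\theta_m}(\theta)=\sum_{j\ge1}\int\psi_j^\theta\,\dint(\ex_{m+1}-\ex_1)<\infty.
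\end{equation}
All terms of the sum are non-negative.
\end{lemma}

\begin{proof}
Dropping the constraints with $n>N$ from \eqref{eq:events} changes $\Psi(\theta)$ by at most $\P_\theta(\sup_{n>N}Y_n>0)$. By comparison with $\ex_1$, this tends to $0$ uniformly in $\theta$. The truncated expectation involves finitely many service times, so it is continuous in $\theta$. Hence $\Psi$ is continuous. The same argument applies to each term of the sum in \eqref{eq:russo}.

Fix $m$ and all coordinates of $\theta$ except $u:=\theta_m$. Let $F^+$ and $F^-$ be the laws $F_\theta$ for $u=0$ and $u=1$. Then $F^--F^+=2^{-m}(\ex_{m+1}-\ex_1)$, and $F^-$ is stochastically smaller than $F^+$. Take i.i.d.\ pairs $(X_j^-,X_j^+)$, independent of $Z$, with marginals $F^-,F^+$ and with $X_j^-\le X_j^+$. We realize $F_\theta$ by choosing, independently for each $j$, $X_j=X_j^-$ with probability $u$ and $X_j=X_j^+$ otherwise.

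Condition on $Z$ and on all the pairs. The walk built from the $X_j^+$ tends to $-\infty$, so there is a finite $N$ such that the constraints with $n>N$ hold whatever the choices are. The conditional probability of $G$ is therefore a polynomial in $u$. Its derivative is the sum over $j$ of the conditional expectations of
\begin{equation*}
1_G\big|_{X_j=X_j^-}-1_G\big|_{X_j=X_j^+}\ \ge0,
\end{equation*}
where the terms with $j>N$ vanish. Integrate this derivative over $[0,u]$, multiply by $\Xi$ and take expectations. By Tonelli's theorem, $u\mapsto2^m\Psi$ is an indefinite integral of the sum in \eqref{eq:russo}. As $\Psi$ is bounded, \eqref{eq:russo} holds for almost every $u$. Fubini's theorem finishes the proof.
\end{proof}

We can now split the derivative into the two parts described in the Introduction.

\begin{lemma}\label{lem:split}
For a weight $\Xi$ define the measure $\nu_\theta$ on $(0,\infty)$ by
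\begin{equation*}
\nu_\theta(C):=\E_\theta[\Xi;\,U_1\in C,\ V_1=0].
\end{equation*}
For almost every $\theta$ there is a right-continuous function $r_\theta:(0,\infty)\to[0,\infty)$ such that, for all $m\ge1$,
\begin{equation*}
2^m\frac{\partial}{\partial\theta_m}\E_\theta[\Xi;V_0=0]
=\int H_m\,\dint\nu_\theta+\int_0^\infty H_m(t)r_\theta(t)\,\dint t<\infty.
\end{equation*}
\end{lemma}

\begin{proof}
For $j\ge2$ let
\begin{equation*}
A_j:=\min_{1\le n<j}(X_1-Y_n),\qquad B_j:=\inf_{n\ge j}(X_1+X_j-Y_n).
\end{equation*}
These variables are almost surely finite and involve neither $X_1$ nor $X_j$. We have
\begin{align}
\{V_0=0\}&=\{X_1\le A_j,\ X_1+X_j\le B_j\},\label{eq:G0}\\
\{V_1\le U_1\}&=\{0\le A_j,\ X_j\le B_j\}.\label{eq:G1}
\end{align}
Take $G=\{V_0=0\}$ in Lemma \ref{lem:russo}, and let $s>0$. Integrating out $X_1$ in \eqref{eq:G0}, with the substitution $t=B_j-X_1$, gives for $j\ge2$
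\begin{equation*}
\psi_j^\theta(s)=\int_s^\infty r_j(t)\,\dint t,\qquad
r_j(t):=\E_\theta\left[\Xi f_\theta(B_j-t);\ t\ge B_j-A_j\right].
\end{equation*}
For $j=1$ we use $\{V_0=0\}=\{X_1\le U_1-V_1\}$. Since $B_2=T_2-V_2$, we have $U_1-V_1=\min\{U_1,B_2-X_2\}$. Separate the cases $V_1=0$ and $V_1>0$, and integrate out $X_2$ in the second. This gives
\begin{equation*}
\psi_1^\theta(s)=\nu_\theta([s,\infty))+\int_s^\infty r_1(t)\,\dint t,\qquad
r_1(t):=\E_\theta\left[\Xi f_\theta(B_2-t);\ t<U_1\right].
\end{equation*}
With $r_\theta:=\sum_{j\ge1}r_j$, the asserted formula now follows from \eqref{eq:russo} and Fubini's theorem.

It remains to prove the regularity of $r_\theta$. As $f_\theta$ is bounded and left-continuous, each $r_j$ is bounded and right-continuous, by dominated convergence. Let $j\ge2$ and $0<\delta\le t\le L$. The integrand defining $r_j(t)$ vanishes unless $0<B_j-t\le A_j$. In that case $A_j\ge0$, $B_j>\delta$ and $f_\theta(B_j-t)\le4e^Le^{-B_j}$. Therefore
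\begin{equation*}
\sup_{\delta\le t\le L}r_j(t)\le\frac{4e^L}{1-e^{-\delta}}\,\E_\theta[H_1(B_j);A_j\ge0].
\end{equation*}
By \eqref{eq:G1}, the last expectation is the $j$-th term of \eqref{eq:russo} for the event $\{V_1\le U_1\}$, the weight $1$, and $m=1$. These terms are summable for almost every $\theta$. For such $\theta$ the series $\sum_jr_j$ converges uniformly on compact subsets of $(0,\infty)$, so its sum is finite and right-continuous.
\end{proof}

\section{Proof in the case without a uniform component}\label{sec:main}

In this section the hypotheses of Theorem \ref{thm:main} hold. Changing the unit of time, we take $a=1$, so that Section \ref{sec:influence} applies to both $Z$ and $Z'$. The following lemma moves us one customer into the past.

\begin{lemma}\label{lem:step}
Let $\Xi,\Xi'$ be weights for $Z,Z'$ such that $\E_\theta[\Xi;V_0=0]=\E_\theta[\Xi';V_0'=0]$ for all $\theta\in\Theta$. Then, for all $\theta\in\Theta$ and all Borel sets $C\subset(0,\infty)$,
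\begin{equation}\label{eq:step}
\E_\theta[\Xi;\,U_1\in C,\ V_1=0]\le\E_\theta[\Xi';\,U_1'\in C,\ V_1'=0].
\end{equation}
\end{lemma}

\begin{proof}
Take $\theta$ for which Lemma \ref{lem:split} applies to both processes, and consider the measures
\begin{equation*}
\Lambda:=\nu_\theta+r_\theta(t)\,\dint t,\qquad\Lambda':=\nu_\theta'+r_\theta'(t)\,\dint t
\end{equation*}
on $(0,\infty)$. They give the same finite integral to every $H_m$. Since $H_{m+1}(t)-H_m(t)=e^{-mt}H_1(t)$, the finite measures $H_1\Lambda$ and $H_1\Lambda'$ give the same integral to every polynomial in $e^{-t}$. By the Weierstrass theorem they coincide. As $H_1>0$ on $(0,\infty)$, we get $\Lambda=\Lambda'$, that is,
\begin{equation*}
\nu_\theta-\nu_\theta'=\left(r_\theta'(t)-r_\theta(t)\right)\dint t.
\end{equation*}

Suppose that $r_\theta'(t_0)>r_\theta(t_0)$ for some $t_0>0$. By right-continuity, $r_\theta'-r_\theta\ge c>0$ on an interval $J=(t_0,t_0+\delta)$. On $J$ we then have
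\begin{equation*}
\law{Z_0}\ge\nu_\theta\ge c\,\mathrm{Leb},
\end{equation*}
contrary to the hypothesis. Hence $r_\theta'\le r_\theta$, and so $\nu_\theta\le\nu_\theta'$.

This proves \eqref{eq:step} for a dense set of $\theta$. Both sides are continuous in $\theta$, by Lemma \ref{lem:russo} applied to the shifted processes, so \eqref{eq:step} holds on all of $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\theta$ has finitely many non-zero coordinates, then $F_\theta$ is one of the mixtures in the statement. Such $\theta$ are dense, so by continuity
\begin{equation}\label{eq:base}
p(Z,F_\theta)=p(Z',F_\theta)=:p_\theta>0,\quad\theta\in\Theta.
\end{equation}
We claim that for all $k\ge0$, $\theta\in\Theta$ and Borel sets $B\subset(0,\infty)^k$,
\begin{equation}\label{eq:ind}
\P_\theta\big((U_1,\ldots,U_k)\in B,\ V_k=0\big)=\P_\theta\big((U_1',\ldots,U_k')\in B,\ V_k'=0\big).
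\end{equation}
For $k=0$ this is \eqref{eq:base}. Assume it for $k$. Apply Lemma \ref{lem:step} to the processes shifted by $k$, with the weights $1_B(U_1,\ldots,U_k)$ and $1_B(U_1',\ldots,U_k')$. We obtain
\begin{multline*}
\P_\theta\big((U_1,\ldots,U_{k+1})\in B\times C,\ V_{k+1}=0\big)\\
\le\P_\theta\big((U_1',\ldots,U_{k+1}')\in B\times C,\ V_{k+1}'=0\big)
\end{multline*}
for all $B$ and $C$. Add the four inequalities corresponding to $B\times C$, $B^c\times C$, $B\times C^c$ and $B^c\times C^c$. By stationarity both sums equal $p_\theta$, so each of the four is an equality. Product sets determine a finite measure, and \eqref{eq:ind} follows for $k+1$.

Now fix $\theta$, an integer $l\ge1$ and a Borel set $B\subset(0,\infty)^l$. By \eqref{eq:ind}, for every $n\ge1$ the quantity
\begin{equation*}
\E_\theta\left[1_B(U_1,\ldots,U_l)\,\frac1n\sum_{k=l}^{l+n-1}1_{\{V_k=0\}}\right]
\end{equation*}
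is the same for the two processes. By Birkhoff's theorem it converges to $p_\theta\,\P((U_1,\ldots,U_l)\in B)$, and likewise for $Z'$. Dividing by $p_\theta$, we find that $Z$ and $Z'$ have the same finite-dimensional distributions.
\end{proof}

\section{Proof in the case with a uniform component}\label{sec:converse}

Let $\sigma\ge c\,\mathrm{Leb}$ on an open interval $J\subset(0,\infty)$. We add a signed measure to the law of a block of consecutive inter-arrival times. This device is familiar from the quasi-Poisson processes of Moran \cite{moran} and Shepp (see \cite{goldman}), which imitate the counts of a Poisson process in intervals. Here the perturbation has to be annihilated by the Lindley recursion.

Choose a smooth function $\chi$ with compact support in $J$ and integral $1$, and let $\dot\chi$ be its derivative. On $\R^4$ define
\begin{align*}
h(z)&:=\chi(z_1)\big[\chi(z_2)\dot\chi(z_3)-\dot\chi(z_2)\chi(z_3)\big]\dot\chi(z_4),\\
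g&:=(\partial_1-\partial_2)(\partial_2-\partial_3)(\partial_3-\partial_4)h.
\end{align*}
The function $g$ is bounded and supported in $J^4$. Note that $h=(\partial_3-\partial_2)\partial_4\chi^{\otimes4}$. The factors $\partial_4$ and $\partial_1-\partial_2$ give, respectively,
\begin{equation}\label{eq:marg}
\int g\,\dint z_4=0,\qquad\iint g\,\dint z_1\dint z_2=0.
\end{equation}
On the other hand,
\begin{equation*}
\tilde g:=\int g\,\dint z_1=\partial_2(\partial_2-\partial_3)^2(\partial_3-\partial_4)\partial_4\big[\chi(z_2)\chi(z_3)\chi(z_4)\big]
\end{equation*}
is not identically zero, as its Fourier transform shows.

\begin{lemma}\label{lem:invisible}
For $v,s_1,s_2,s_3\ge0$ and $z\in\R^4$ put $w_1:=(v-z_1)_+$ and $w_{i+1}:=(w_i+s_i-z_{i+1})_+$, $i=1,2,3$. For every law $F$ on $\R_+$, every bounded measurable $\Phi:\R_+\to\R$ and all $v,s_3\ge0$,
\begin{equation*}
\iiint\Phi(w_4)\,g(z)\,\dint z\,F(\dint s_1)F(\dint s_2)=0.
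\end{equation*}
\end{lemma}

\begin{proof}
It suffices to take $\Phi=1_{[0,x]}$ with $x\ge0$. Use the coordinates $t_i:=z_1+\ldots+z_i$, in which $g=\partial^3h/\partial t_1\partial t_2\partial t_3$. Put $u:=t_4+x-s_1-s_2-s_3$. Unfolding the recursion shows that $w_4\le x$ if and only if
\begin{equation*}
v\le u,\qquad t_1\le u,\qquad t_2\le u+s_1,\qquad t_3\le u+s_1+s_2.
\end{equation*}
Integrating over $t_1,t_2,t_3$ and then over $t_4$, we find
\begin{equation*}
\int1_{\{w_4\le x\}}\,g(z)\,\dint z=\int_v^\infty h(u,s_1,s_2,s_3-x)\,\dint u.
\end{equation*}
The right-hand side changes sign when $s_1$ and $s_2$ are exchanged. Its integral against $F\otimes F$ is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
For small $\eps>0$,
\begin{equation*}
\Pi:=\sigma^{\otimes4K}+\eps\,g^{\otimes K}(z)\,\dint z
\end{equation*}
is a probability law on $(0,\infty)^{4K}$. Take three independent i.i.d.\ sequences indexed by $\Z$: fair bits $\omega_j$, vectors $\zeta_j$ with law $\Pi$, and variables $\xi_j$ with law $\sigma$. Call $\{j,\ldots,j+4K-1\}$ a \emph{block} if $\omega_j=1$ and $\omega_{j+1}=\ldots=\omega_{j+4K-1}=0$. Distinct blocks are disjoint. Let $Z'$ equal $\zeta_j$ on a block starting at $j$, and let $Z_n':=\xi_n$ outside the blocks. Each $Z_n'$ is a fixed function of the i.i.d.\ data within distance $4K$ of $n$. Hence $Z'$ is stationary, ergodic and finitely dependent.

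To prove (a), condition on the bits and consider the law of $(Z_1',\ldots,Z_l')$. By \eqref{eq:marg}, the perturbation on a block starting at $j$ disappears from this law unless $j\ge0$ and $j+4K-1\le l$. For $l\le4K-2$ the law is thus $\sigma^{\otimes l}$. For $l=4K-1$ only $j=0$ contributes, and averaging over the bits gives
\begin{equation*}
\sigma^{\otimes(4K-1)}+2^{-4K}\eps\,\big(\tilde g\otimes g^{\otimes(K-1)}\big)(z)\,\dint z\ne\sigma^{\otimes(4K-1)}.
\end{equation*}

To prove (b), call the customers $n_1,\ldots,n_K$ \emph{observed}, and fix a bounded measurable function of their waiting times. Condition again on the bits. Only finitely many blocks matter, and we expand the product of their laws $\Pi$. The term containing no perturbation is the expectation for the i.i.d.\ sequence $Z$. Every other term carries $g^{\otimes K}$ on at least one block, and we show that it vanishes.

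That block consists of $K$ quadruples $\{i+1,\ldots,i+4\}$, each carrying a factor $g$. Call $i+1,i+2,i+3$ the \emph{inner} customers of such a quadruple. Suppose first that every quadruple has an observed inner customer. As there are at most $K$ observed customers, the last one is an inner customer of the last quadruple. The final inter-arrival time of the block then affects no observed waiting time, and the term vanishes by the first identity in \eqref{eq:marg}.

Otherwise some quadruple $\{i+1,\ldots,i+4\}$ has no observed inner customer. If $i\le-2$, its first two inter-arrival times do not enter the recursion, and the second identity in \eqref{eq:marg} applies. If $i\ge-1$, fix all variables except $Z_{i+1}',\ldots,Z_{i+4}',S_{i+1},S_{i+2}$. The observed waiting times depend on these six variables only through $W_{i+4}'$. The term vanishes by Lemma \ref{lem:invisible}, with $v=W_i'+S_i$ if $i\ge0$ and with $v=0$ if $i=-1$.

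This proves (b). Letting $n_1\to\infty$ gives the statement about $\mu_*$.
\end{proof}

\section{Proof for partial sums and pairs}\label{sec:pairs}

Assume the hypotheses of Theorem \ref{thm:pairs}. Choose $0<\rho<\min\{\E[Z_0],\E[Z_0']\}$ such that the stationary laws agree for all $F$ with mean less than $\rho$. We write $\E_F$ to display the service law.

First, $Z'$ also satisfies \eqref{eq:exp}. Indeed, for $F=\delta_b$ with $b>0$ small enough, and for every $N$,
\begin{equation*}
e^{bN}\E[e^{-T_N'}]\le\E_F[e^{V_0'}]=\E_F[e^{V_0}]\le\sum_{n\ge0}e^{bn}\E[e^{-T_n}]<\infty.
\end{equation*}
Fix $\beta>0$. By monotonicity if $\beta\ge1$, and by Jensen's inequality if $\beta<1$, there is $\lambda\in(1,1+\beta\rho)$ with
\begin{equation}\label{eq:lambda}
\sum_{n\ge1}\lambda^n\left(\E[e^{-\beta T_n}]+\E[e^{-\beta T_n'}]\right)<\infty.
\end{equation}
Call $F$ \emph{admissible} if $\hat F:=\int e^{\beta s}F(\dint s)<\lambda$. An admissible law has mean less than $\rho$.

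\begin{lemma}\label{lem:long}
For every admissible $F$ and every $j\ge1$,
\begin{equation*}
\E_F\big[e^{\beta(V_j-T_j)}\big]=\E_F\big[e^{\beta(V_j'-T_j')}\big].
\end{equation*}
\end{lemma}

\begin{proof}
We add rare, very long jobs. Let $0<c<\lambda-\hat F$, and for large $L$ put
\begin{equation*}
F_L:=(1-ce^{-\beta L})F+ce^{-\beta L}\delta_L.
\end{equation*}
This law is admissible. Fix $N$ and let $I\subset\{1,\ldots,N\}$ be the set of positions at which the second component of the mixture is chosen. If $I\ne\emptyset$ and $j=\max I$, then as $L\to\infty$,
\begin{equation*}
M_N-L|I|\ \longrightarrow\ \sum_{i<j,\ i\notin I}X_i-T_j+V_{j,N},\qquad V_{j,N}:=\max_{j\le n\le N}(Y_n-Y_j).
\end{equation*}
The left-hand side is at most $\sum_{i\le N,\,i\notin I}X_i$. Summing over $I$ and using dominated convergence,
\begin{equation*}
\lim_{L\to\infty}\E_{F_L}[e^{\beta M_N}]=\E_F[e^{\beta M_N}]+c\sum_{j=1}^N(\hat F+c)^{j-1}\E_F\big[e^{\beta(V_{j,N}-T_j)}\big].
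\end{equation*}
For every admissible service law,
\begin{equation*}
0\le\E[e^{\beta V_0}]-\E[e^{\beta M_N}]\le\sum_{n>N}\lambda^n\E[e^{-\beta T_n}].
\end{equation*}
By \eqref{eq:lambda} we may therefore let $N\to\infty$, and obtain
\begin{equation*}
\lim_{L\to\infty}\E_{F_L}[e^{\beta V_0}]-\E_F[e^{\beta V_0}]=c\sum_{j\ge1}(\hat F+c)^{j-1}\E_F\big[e^{\beta(V_j-T_j)}\big]<\infty.
\end{equation*}
The left-hand side is the same for $Z$ and $Z'$. The two power series in $\hat F+c$ thus agree on an interval, so their coefficients agree.
\end{proof}

The next lemma uses an expansion in light traffic, in the spirit of \cite{rs,bl}. We write $(n)_m:=n(n-1)\cdots(n-m+1)$.

\begin{lemma}\label{lem:light}
Suppose that both $Z$ and $Z'$ satisfy \eqref{eq:small}. Let $\Xi,\Xi'$ be weights with $\E_F[\Xi e^{\beta V_0}]=\E_F[\Xi'e^{\beta V_0'}]$ for all admissible $F$. Then $\E[\Xi e^{-a_0U_1}]=\E[\Xi'e^{-a_0U_1'}]$ for all $a_0>\beta$.
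\end{lemma}

\begin{proof}
Taking $F=\delta_0$ gives $\E[\Xi]=\E[\Xi']$. Fix $m\ge0$ and distinct rates $a_0,\ldots,a_m>\beta$. For $q=(q_0,\ldots,q_m)$ put
\begin{equation*}
F_q:=\delta_0+\sum_{i=0}^mq_i(\ex_{a_i}-\delta_0),\qquad R_N(q):=\E_{F_q}\big[\Xi(e^{\beta M_N}-1)\big].
\end{equation*}
The polynomial $R_N$ makes sense for complex $q$, as an integral against $F_q^{\otimes N}$. The measure $F_q$ has total mass $1$, and $0\le e^{\beta M_N}-e^{\beta M_{N-1}}\le e^{\beta Y_N}$. Hence $|R_N-R_{N-1}|\le\lambda^N\E[e^{-\beta T_N}]$ on a polydisc around $0$ on which $\int e^{\beta s}|F_q|(\dint s)<\lambda$. So $R_N$ converges uniformly there to a holomorphic function $R$. The functions $R$ of the two processes agree for small positive $q_i$, and therefore have the same Taylor coefficients.

\emph{The coefficient of $q_0\cdots q_m$.} In $R_N$ this coefficient is a sum over all placements of the labels $0,\ldots,m$ at distinct positions of $\{1,\ldots,N\}$. At a position $n$ with label $i$ we integrate $X_n$ against $\ex_{a_i}-\delta_0$, and at unlabelled positions $X_n=0$. Given $Z$, compute $M_N$ by applying $v\mapsto(v+X_n-U_n)_+$ for $n=N,\ldots,1$, starting from $v=0$. We follow the tail of the signed law of $v$, that is, the mass of $(y,\infty)$ as a function of $y\ge0$.

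The tail is zero until the first label, say $i$, is met. Adding that service time turns it into $e^{-a_iy}$, and from then on the total mass is zero. On signed laws of total mass zero, convolution with $\ex_a-\delta_0$ acts linearly on tails, and for $b\neq a$ it sends $e^{-by}$ to
\begin{equation*}
\int_0^ye^{-b(y-s)}ae^{-as}\,\dint s-e^{-by}=\frac{b}{a-b}\,e^{-by}+\frac{a}{b-a}\,e^{-ay}.
\end{equation*}
Subtracting $U_n$ and taking the positive part multiplies $e^{-by}$ by $e^{-bU_n}$. At the end, a tail $e^{-by}$ contributes $\beta/(b-\beta)$ to the integral of $e^{\beta v}-1$.

Thus each label after the first one met either keeps the current rate or replaces it by its own. Call the first label met and the replacing labels \emph{leaders}. Let their positions be $n_1<\ldots<n_k$ and their rates $b_1,\ldots,b_k$, and put $n_0:=0$, $b_0:=\beta$. Each other label $i$ lies strictly between $n_{l-1}$ and $n_l$ for some $l=:\tau(i)$. Let $d_l:=|\tau^{-1}(l)|$. The coefficient of $q_0\cdots q_m$ in $R$ is then a finite sum, over the ordered lists of leaders and the maps $\tau$, of the terms
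\begin{multline}\label{eq:term}
\prod_{l=1}^k\frac{b_{l-1}}{b_l-b_{l-1}}\ \prod_{i\text{ not a leader}}\frac{b_{\tau(i)}}{a_i-b_{\tau(i)}}\\
\times\sum_{0<n_1<\ldots<n_k}\E\left[\Xi\prod_{l=1}^k(n_l-n_{l-1}-1)_{d_l}\,e^{-b_l(T_{n_l}-T_{n_{l-1}})}\right].
\end{multline}
The series converges by \eqref{eq:lambda}.

\emph{Removing the auxiliary rates.} Multiply \eqref{eq:term} by $a_1\cdots a_m$. Let $a_m\to\infty$, then $a_{m-1}\to\infty$, and so on down to $a_1$. If $0$ is the only leader, the limit is
\begin{equation}\label{eq:limit}
\frac{\beta a_0^m}{a_0-\beta}\sum_{n\ge1}(n-1)_m\,\E[\Xi e^{-a_0T_n}].
\end{equation}

Otherwise let $i\ge1$ be the largest label of a leader, say $a_i=b_l$, and put $d:=d_l$. Each label $j>i$ is a non-leader, and the limit in $a_j$ simply replaces $a_jb_{\tau(j)}/(a_j-b_{\tau(j)})$ by $b_{\tau(j)}$. Now let $a_i\to\infty$. The first product in \eqref{eq:term} is $O(1/a_i)$, which compensates the multiplier $a_i$. The second product, after the preceding limits, is $O(a_i^d)$.

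In the series only the terms with $n_l-n_{l-1}\ge d+1$ are non-zero. Choose $\gamma\in(d/(d+1),1)$. For $a_i\ge2\beta$, H\"older's inequality, stationarity and \eqref{eq:small} bound the expectation of the exponential factors in such a term by
\begin{align*}
\E\left[e^{-\beta T_{n_k}}e^{-a_i(T_{n_{l-1}+d+1}-T_{n_{l-1}})/2}\right]
&\le\E[e^{-\beta T_{n_k}}]^{1-\gamma}\,\E[e^{-a_iT_{d+1}/2}]^{\gamma}\\
&\le C\,\E[e^{-\beta T_{n_k}}]^{1-\gamma}\,a_i^{-\gamma(d+1)},
\end{align*}
where $C$ depends neither on $a_i$ nor on the positions. The first factor decays exponentially in $n_k$, so the series is $O(a_i^{-\gamma(d+1)})=o(a_i^{-d})$. Hence the whole term tends to zero.

It follows that \eqref{eq:limit} is the same for both processes, for every $m\ge0$. The sums in \eqref{eq:limit} are the derivatives at $y=1$ of
\begin{equation*}
y\mapsto\sum_{n\ge1}y^{n-1}\E[\Xi e^{-a_0T_n}],
\end{equation*}
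which is holomorphic for $|y|<\lambda$. So this function is the same for both processes, and its value at $y=0$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Lemma \ref{lem:long} with $F=\delta_0$ gives $\E[e^{-\beta T_j}]=\E[e^{-\beta T_j'}]$. Since $\beta>0$ was arbitrary, (a) follows.

For (b), part (a) shows that $Z'$ satisfies \eqref{eq:small} too. By stationarity, the case $j=1$ of Lemma \ref{lem:long} is the hypothesis of Lemma \ref{lem:light} for the weights $\Xi=e^{-\beta Z_1}$ and $\Xi'=e^{-\beta Z_1'}$. As $U_1=Z_0$, we get
\begin{equation*}
\E\big[e^{-a_0Z_0-\beta Z_1}\big]=\E\big[e^{-a_0Z_0'-\beta Z_1'}\big]\quad\text{for all }a_0>\beta>0.
\end{equation*}
The two Laplace transforms agree on an open set, so $\law{Z_0,Z_1}=\law{Z_0',Z_1'}$.
\end{proof}

\end{document}
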